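\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\allowdisplaybreaks

\begin{document}
\title{Fixed-time stabilization under unknown fast-varying measurement delays: beyond nilpotent matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a controllable continuous-time linear system whose state is measured with an unknown piecewise continuous delay. The delay is common to all components and has a known bound $\tau_M$, of any size. A recent design achieves fixed-time stabilization in time $3q\tau_M$ if the delay is constant and the system matrix $A$ is nilpotent of index $q$. We remove both restrictions: fixed-time stabilization is possible if and only if $A=0$ or the order is at least two. Our nonlinear controller settles in any time above $3\tau_M$, and in any time above $2\tau_M$ if $A$ is singular. It gives fixed-time input-to-state stability (ISS), and almost fixed-time ISS under small model perturbations. Neither constant can be lowered by a causal controller that preserves the equilibrium, and we find the infimal settling time of every controllable plant except planar ones with nonreal eigenvalues. Linear controllers succeed only for nilpotent $A$, with infimal time $q\tau_M$. We also treat output measurements, for $A$ with real spectrum, and discrete-time systems.
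\end{abstract}

\section{Introduction}

A known delay can be compensated by prediction \cite{Artstein}. An unknown delay is harder to handle, and for exponentially unstable plants the delay margin of linear time-invariant control is finite \cite{Middleton}. Large unknown constant delays are tolerated by adaptive predictors \cite{Bresch} and by periodic controllers that alternate between estimation and action \cite{Miller,Gaudette}. Unknown time-varying input delays were treated in \cite{ZhouZhang} for plants whose eigenvalues are all zero. A measurement delay was estimated jointly with the state in \cite{Cacace}, locally in the delay error. The convergence in these works is asymptotic or exponential.

Fixed-time control asks that the state vanish after a time that does not depend on the initial condition \cite{Polyakov}. For known delays, this was achieved in \cite{Zhou} by combining the act-and-wait principle \cite{Insperger} with a weighted Gramian. The work closest to ours is that of Zhang, Fridman and Wang \cite{ZFW}. For an unknown \emph{constant} delay in $[0,\tau_M]$ and a \emph{nilpotent} matrix $A$ of index $q$, their Theorem~1 gives the settling time $3q\tau_M$, and their Theorem~2 adds ISS estimates. They cover unknown fast-varying delays only for $A=0$, and explain in their Remark~7 why the method stops there. Later papers \cite{ZF1,ZF2} obtain static output feedback and allow \emph{known} time-varying delays. For unknown delays they again assume that the delay is constant and that $A$ is nilpotent.

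This paper allows the delay to be both unknown and fast-varying, and does not assume nilpotency. For a controllable plant of order $n$ with full-state measurement, we prove the following.
\begin{enumerate}
\item Unless $n=1$ and $A\ne0$, every settling time above $3\tau_M$ is achievable. If $A$ is singular, as it is for all continuous-time plants of \cite{ZFW}, every time above $2\tau_M$ is achievable (Theorem~\ref{th1}). The same controllers have the ISS properties considered in \cite{ZFW} (Theorem~\ref{th2}).
\item Among causal controllers that preserve the equilibrium, none handles the excluded scalar plants, and none improves the constants $2$ and $3$. The infimal settling time is $2\tau_M$ whenever $A\neq0$ and $n\ge3$. Linear controllers require $A$ to be nilpotent (Theorem~\ref{th3}).
\end{enumerate}
For observable plants with real spectrum and $A\ne0$, we also show that two independent outputs are necessary and sufficient (Theorem~\ref{th4}). In discrete time, every controllable plant with full-state measurement is covered (Theorem~\ref{th5}).

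The design borrows the navigator's running fix. A sample of unknown age confines the state to a curve. A probing input, scaled by an earlier sample, sets the direction of that curve, and two transversal curves locate the state. The steering step is that of \cite{Zhou}, and probing within a periodic controller has precedents in \cite{Miller,Gaudette}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|w|_{\mathcal I}=\sup_{t\in\mathcal I}|w(t)|$. For a tuple of vectors $Y=(y_1,\dots,y_N)$, $\|Y\|=\max_j|y_j|$. The set of integers from $a$ to $b$ is $\mathbb I_{[a,b]}$.

\section{Continuous-Time Fixed-Time Control}

We use two stability notions, with constants that do not depend on the delay. The second is due to Mazenc and coauthors and is recalled in \cite[Definition~2]{ZFW}.

\begin{definition}\label{def1}
A closed loop is fixed-time stable with settling time $T$ if, for some $\gamma_0$, all solutions satisfy $|x(t)|+|u(t)|\le\gamma_0|x(0)|$ for $t\ge0$, and $x(t)=0$, $u(t)=0$ for $t\ge T$.
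\end{definition}

\begin{definition}\label{def2}
A closed loop with disturbance $w$ is fixed-time ISS if, for some $\varphi\in\mathcal K$ and $T_1\ge T_2\ge0$, its solutions are unique and satisfy $|x(t)|\le\varphi(|w|_{[t-T_2,t]})$ for $t\ge T_1$. An exponential ISS estimate is called almost fixed-time if its decay rate tends to infinity as the bounds on the model uncertainty tend to zero.
\end{definition}

\subsection{Unknown Fast-Varying Delay: Nominal Case}

The plant is
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+B_0u(t),\qquad y(t)=Cx(t-\tau(t)),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and an arbitrary continuous initial function on $[-\tau_M,0]$. The delay is an unknown piecewise continuous function with values in $[0,\tau_M]$, and $\tau_M>0$ is known. Our main case is $C=I_n$. We keep a general $C$, scaled so that $|C|=1$, for use in Section~\ref{secout}.

\begin{assumption}\label{as1}
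The pair $(A,B_0)$ is controllable.
\end{assumption}

Fix $h>\tau_M$, integers $1\le\nu\le N$ and a period $T>Nh$. Denote
\[
J_j=[jh-\tau_M,jh],\quad \J=J_1\times\dots\times J_N,\quad
M=\max_{|t|\le T}|\e^{At}|,\quad \Psi(\delta)=\int_0^\delta\e^{At}\dd t .
\]
The windows $J_j$ are disjoint. We have $\e^{A\delta}=I_n+\Psi(\delta)A$ and, for $|\delta|\le T$,
\begin{equation}\label{psi}
|\Psi(\delta)|\le M|\delta|,\qquad |\Psi(\delta)-\delta I_n|\le M|A|\delta^2/2 .
\end{equation}
The function $\det\Psi(\delta)=\delta^n+\cdots$ is analytic and not identically zero. Hence the sets
\[
Z=\{|\delta|\le\tau_M:\Psi(\delta)=0\},\qquad
Z'=\{|\delta|\le\tau_M:\det\Psi(\delta)=0\}\setminus Z
\]
are finite.

Let $S\ge0$ be a nonzero smooth function with compact support in $(Nh,T)$. As in \cite{Zhou}, put
\begin{equation}\label{K}
K(t)=S(t)B_0^\tr\e^{-A^\tr t}W_{\rm c}^{-1},\qquad
W_{\rm c}=\int_0^TS(t)\e^{-At}B_0B_0^\tr\e^{-A^\tr t}\dd t .
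\end{equation}
Controllability makes $W_{\rm c}$ invertible, and $\int_0^T\e^{-At}B_0K(t)\dd t=I_n$.

A \emph{probe} with velocities $v_{\nu+1},\dots,v_N\in\R^n$ is a smooth input $\mu$ with compact support in $(\nu h,T)$ whose response $p(t)=\int_0^t\e^{A(t-s)}B_0\mu(s)\dd s$ satisfies
\begin{equation}\label{probe}
p(T)=0,\qquad \dot p(t)=\e^{At}v_j\quad(t\in J_j,\ j>\nu).
\end{equation}
A probe exists for any velocities. Indeed, $[A,B_0]$ has full row rank, so we can solve $Ap_j+B_0\mu_j=\e^{Ajh}v_j$. The trajectory with constant input $\mu_j$ that passes through $p_j$ at time $jh$ obeys $\ddot p=A\dot p$, and so has the required derivative on $J_j$. Extend these constant inputs smoothly across the gaps. Inside each gap add an input of the form (\ref{K}) that brings $p$ to the value required at the end of the gap. This construction can be made linear in the velocities.

Write $P=|p|_{[0,T]}$. From (\ref{probe}), for $j>\nu$, $\sigma,\sigma'\in J_j$, $r\ge0$ and $\xi,\xi'\in\R^n$,
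\begin{equation}\label{id}
\e^{A\sigma}\xi+rp(\sigma)-\e^{A\sigma'}\xi'-rp(\sigma')
=\e^{A\sigma'}\big[\xi-\xi'+\Psi(\sigma-\sigma')(rv_j+A\xi)\big].
\end{equation}

In cycle $l=0,1,\dots$ the controller stores $y_j=y(lT+jh)$, forms $Y=(y_1,\dots,y_N)$ and applies
\begin{equation}\label{u}
u(lT+t)=r\mu(t)-K(t)E(Y),\qquad r=\max_{j\le\nu}|y_j|,\qquad t\in[0,T),
\end{equation}
where the map $E$ is to be designed. By the supports of $\mu$ and $K$, this law is causal and $u$ is smooth in time. If $x(lT)=\xi$ and $s_j=jh-\tau(lT+jh)$, then $s\in\J$ and $Y=\Y(\xi,s)$, where
\[
\Y_j(\xi,s)=C\e^{As_j}\xi+Cp(s_j)\max_{i\le\nu}|C\e^{As_i}\xi| .
\]
We call $E$ a \emph{decoder} with gain $L$ if
\begin{equation}\label{dec}
|E(Y)-\xi|\le L\|Y-\Y(\xi,s)\|\qquad\text{for all }Y,\ \xi\in\R^n,\ s\in\J .
\end{equation}

\begin{lemma}\label{lem}
Suppose that there are constants $R,\Lambda>0$ such that, for all $s,s'\in\J$,
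\begin{align}
|\xi|&\le R\max_{j\le\nu}|C\e^{As_j}\xi| &&(\xi\in\R^n),\label{c1}\\
|\xi-\xi'|&\le\Lambda\max_{j>\nu}\big|C\big(\e^{As_j}\xi+p(s_j)-\e^{As_j'}\xi'-p(s_j')\big)\big| &&(|\xi|,|\xi'|\le R).\label{c2}
\end{align}
Then there is a globally Lipschitz decoder.
\end{lemma}

\begin{IEEEproof}
Let $\Y=\Y(\xi,s)$ and $\Y'=\Y(\xi',s')$ have amplitudes $r\ge r'$, defined as in (\ref{u}). Then $r-r'\le\|\Y-\Y'\|$. If $r=0$, then $\xi=\xi'=0$ by (\ref{c1}). Otherwise (\ref{c1}) lets us apply (\ref{c2}) to $\xi/r$ and $\xi'/r$. In both cases,
\[
|\xi-\xi'|\le\Lambda\max_{j>\nu}|\Y_j-\Y_j'-(r-r')Cp(s_j')|\le\Lambda'\|\Y-\Y'\|,\qquad\Lambda'=\Lambda(1+P).
\]
Define the components of $E$ by McShane's formula \cite{McShane},
\begin{equation}\label{mcs}
E_i(Y)=\inf_{\xi\in\R^n,\,s\in\J}\big\{\xi_i+\Lambda'\|Y-\Y(\xi,s)\|\big\}.
\end{equation}
The preceding inequality gives $E_i(\Y(\xi,s))=\xi_i$. Thus $E_i$ is finite and $\Lambda'$-Lipschitz, and (\ref{dec}) holds with $L=\sqrt n\Lambda'$.
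\end{IEEEproof}

\begin{theorem}\label{th1}
Let $C=I_n$, let Assumption~\ref{as1} hold, and suppose that $A=0$ or $n\ge2$. Put $\nu=1$ and
\[
N=1\ \text{ if }A=0,\qquad N=2\ \text{ if }A\ne0\text{ is singular},\qquad N=3\ \text{ otherwise}.
\]
For every $T>N\tau_M$ and $h\in(\tau_M,T/N)$ there are a probe and a decoder. With them, the closed loop (\ref{sys}), (\ref{u}) is fixed-time stable with settling time $T$.
\end{theorem}

\begin{IEEEproof}
Suppose first that a decoder exists. Then $E(Y)=x(lT)$ in cycle $l$, so
\[
x((l+1)T)=\e^{AT}\big(x(lT)-E(Y)\big)+rp(T)=0 .
\]
Since $r\le M|x(lT)|$, both $u$ and $x$ are bounded during the cycle by a constant times $|x(lT)|$. This is fixed-time stability. It remains to construct a decoder.

\emph{Case $A=0$.} Take $\mu=0$ and $E(Y)=y_1$.

\emph{Case of singular $A\ne0$.} Choose a unit vector $c$ with $c^\tr A=0$, and take $v_2=c$. Then $c^\tr\dot p=1$ on $J_2$, so the coordinate $c^\tr x$ acts as a clock. With $r=|y_1|$, define
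\begin{equation}\label{clock}
\hat s=\operatorname{proj}_{J_2}\Big(2h-c^\tr p(2h)+\frac{c^\tr(y_2-y_1)}{r}\Big),\qquad
E(Y)=\e^{-A\hat s}\big(y_2-rp(\hat s)\big),
\end{equation}
where $\operatorname{proj}_{J_2}$ returns the nearest point of $J_2$, and $\hat s=2h$ if $r=0$. Let $\chi=\|Y-\Y(\xi,s)\|$. Then
\[
y_1=\e^{As_1}\xi+\tilde y_1,\qquad y_2=\e^{As_2}\xi+rp(s_2)+\tilde y_2,\qquad
|\tilde y_1|\le\chi,\quad|\tilde y_2|\le(1+P)\chi .
\]
Since $c^\tr\e^{At}=c^\tr$, we have
$c^\tr(y_2-y_1)=r(c^\tr p(2h)+s_2-2h)+c^\tr(\tilde y_2-\tilde y_1)$.
Hence $r|\hat s-s_2|\le(2+P)\chi$. By (\ref{id}) with $\xi'=\xi$,
\[
E(Y)-\xi=\Psi(s_2-\hat s)(rc+A\xi)+\e^{-A\hat s}\tilde y_2 .
\]
Using $|\xi|\le M(r+\chi)$ and (\ref{psi}), we obtain (\ref{dec}) with
$L=M(1+M|A|)(2+P)+M^2|A|\tau_M+M(1+P)$.

\emph{Case of nonsingular $A$, $n\ge2$.} Choose orthonormal vectors $a_2,a_3$ outside the finitely many proper subspaces $\ker\Psi(\delta)$, $\delta\in Z'$. Almost every orthonormal pair qualifies. For $|\delta|\le\tau_M$, the vector $\Psi(\delta)a_j$ then vanishes only if $\delta\in Z$. If $\delta_0\in Z$, then $\e^{A\delta_0}=I_n$ and $\Psi(\delta)=\Psi(\delta-\delta_0)$. So the ratio $|\Psi(\delta)a_j|/\operatorname{dist}(\delta,Z)$ is continuous and positive off $Z$, and tends to $1$ at each point of $Z$. Let $\beta\in(0,1]$ be a lower bound for it, for $j=2,3$. Take
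\[
v_j=\kappa a_j,\qquad\kappa=80M^2|A|/\beta^2 .
\]

Condition (\ref{c1}) holds with $R=M$. To check (\ref{c2}), let $|\xi|,|\xi'|\le M$ and $\zeta=\xi-\xi'$. Subtract from $s_j-s_j'$ a nearest point of $Z$ and call the result $\theta_j$. Then $\Psi(s_j-s_j')=\Psi(\theta_j)$ and $|\Psi(\theta_j)a_j|\ge\beta|\theta_j|$. Put
\[
d=\max_{j=2,3}|\zeta+\Psi(\theta_j)(\kappa a_j+A\xi)| .
\]
We claim that $|\zeta|\le4d$, and may assume $d\le|\zeta|$. Then $(\kappa\beta-M^2|A|)|\theta_j|\le2|\zeta|$, so
$\kappa|\theta_j|\le4|\zeta|/\beta\le8M/\beta$. By (\ref{psi}),
\[
|\zeta+\kappa\theta_ja_j|
\le d+\Big(\frac{M|A|\kappa|\theta_j|}{2}+M^2|A|\Big)|\theta_j|
\le d+\frac{5M^2|A|}{\beta}|\theta_j|\le d+\frac{|\zeta|}4 .
\]
The length of $\zeta$ is at most the sum of its distances to the orthogonal lines $\R a_2$ and $\R a_3$. Hence $|\zeta|\le2d+|\zeta|/2$, which proves the claim. By (\ref{id}), condition (\ref{c2}) holds with $\Lambda=4M$, and Lemma~\ref{lem} applies.
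\end{IEEEproof}

\begin{remark}
For nonzero nilpotent $A$, the controller is given in closed form by (\ref{u}) and (\ref{clock}). It stores two samples per cycle, and its settling time does not depend on $n$ or $q$. For nonsingular $A$, evaluating (\ref{mcs}) requires $n$ finite-dimensional minimizations per cycle, which need not be convex.
\end{remark}

\subsection{Unknown Fast-Varying Delay: Perturbed Case}

We now add the perturbations studied in \cite{ZFW}:
\begin{equation}\label{psys}
\dot x=Ax+(B_0+\Delta B)u+f(t,x)+w_1(t),\qquad y(t)=Cx(t-\tau(t))+w_2(t).
\end{equation}
Here $|\Delta B|\le\varepsilon$ and $|f(t,x)|\le f_0|x|$. The function $f$ is continuous and locally Lipschitz in $x$, and $w_1,w_2$ are piecewise continuous and locally bounded. Given a probe and a decoder with gain $L$, let $c_0=1+ML(1+P)$ and denote
\begin{equation}\label{const}
\begin{aligned}
c_u&=M|\mu|_{[0,T]}+c_0|K|_{[0,T]}, & c_x&=M(1+T|B_0|c_u),\\
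\rho&=2c_0MT(\varepsilon c_u+f_0c_x), & \bar w_{\mathcal I}&=MT|w_1|_{\mathcal I}+|w_2|_{\mathcal I}.
\end{aligned}
\end{equation}

\begin{assumption}\label{as2}
The bounds $\varepsilon$ and $f_0$ are small enough that $\rho<1$.
\end{assumption}

\begin{theorem}\label{th2}
Let (\ref{u}) be built from a probe and a decoder, for instance those of Theorem~\ref{th1}. Under Assumptions~\ref{as1} and \ref{as2}, the solutions of (\ref{psys}), (\ref{u}) satisfy, with $0^0=1$,
\begin{equation}\label{iss}
|x(t)|\le2c_x\rho^{\lfloor t/T\rfloor}|x(0)|+2c_x\Big(1+\frac{2c_0}{1-\rho}\Big)\bar w_{[0,t]},\qquad t\ge0 .
\end{equation}
Since $\rho\to0$ as $\varepsilon,f_0\to0$, this is an almost fixed-time ISS estimate. If $\varepsilon=f_0=0$, the closed loop is fixed-time ISS, with
\begin{equation}\label{ftiss}
|x(t)|\le2c_x(1+2c_0)\,\bar w_{[\max\{0,t-2T\},\,t]},\qquad t\ge T .
\end{equation}
\end{theorem}

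Appendix A1 contains the proof.

\begin{remark}
An unknown constant input delay $\tau_1\le\tau_{M1}$ can be added as in \cite[Remark~6]{ZFW}. Theorems~\ref{th1} and \ref{th2} apply to $x(t+\tau_1)$, with $\tau_M+\tau_{M1}$ in place of $\tau_M$.
\end{remark}

\begin{remark}
The constants (\ref{const}) may be large, especially when $T$ is close to $N\tau_M$. We do not claim that Assumption~\ref{as2} admits larger uncertainties than its counterpart in \cite{ZFW}.
\end{remark}

\subsection{Necessity and Infimal Settling Times}

Call a controller \emph{admissible} if it is a causal map from piecewise continuous signals $y$ on $[0,\infty)$ to locally integrable inputs $u$, and sends $y=0$ to $u=0$. It may be time-varying and discontinuous, and may have unlimited memory. It \emph{settles by $T$} if, for every initial function and every delay, closed-loop solutions exist and all of them satisfy $x(t)=0$ for $t\ge T$. Let $T_*$ be the infimum of such $T$ over all admissible controllers, and $T_{\rm lin}$ the infimum over the linear ones, with $\inf\emptyset=\infty$.

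\begin{theorem}\label{th3}
Consider (\ref{sys}) with $C=I_n$ under Assumption~\ref{as1}.
\begin{enumerate}
\item If $A=0$, then $T_*=\tau_M$.
\item If $A\ne0$ and $n=1$, then $T_*=\infty$.
\item If $A\ne0$, and either $n\ge3$, or $n=2$ and $A$ has real eigenvalues, then $T_*=2\tau_M$.
\item If $n=2$ and $A$ has nonreal eigenvalues, then $2\tau_M\le T_*\le3\tau_M$. If these eigenvalues are $\pm\mathrm i\omega$ with $\omega>0$, then also $T_*\ge3\tau_M-2\pi/\omega$.
\item If $A$ is nilpotent of index $q$, then $T_{\rm lin}=q\tau_M$. Otherwise $T_{\rm lin}=\infty$.
\end{enumerate}
\end{theorem}

Appendix A2 contains the proof.

\begin{remark}
Thus Theorem~\ref{th1} covers every controllable plant for which the problem is solvable. Its threshold is optimal for each singular $A$. Letting $\omega\to\infty$ shows that $3$ is the best constant valid for all solvable plants. For nonsingular $A$, the controller that proves item~3 may be discontinuous in the samples, and we claim no ISS property for it.
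\end{remark}

\begin{remark}
The lower bounds use the freedom in the initial function, together with sawtooth delays such as those caused by sampling with unknown jitter. They are not asserted for constant or continuous delays. A different lower bound, for a known input delay, is given in \cite{Zhou}.
\end{remark}

\subsection{Output Measurements}\label{secout}

\begin{theorem}\label{th4}
Let Assumption~\ref{as1} hold, let $(A,C)$ be observable, and let $A\ne0$ have only real eigenvalues. If $\operatorname{rank}C=1$, then $T_*=\infty$. If $\operatorname{rank}C\ge2$, put $\nu=n$ and $N=n+n^2+n^3$. Then for every $T>N\tau_M$ and $h\in(\tau_M,T/N)$ there are a probe and a decoder. With them, (\ref{sys}), (\ref{u}) is fixed-time stable with settling time $T$, and Theorem~\ref{th2} applies.
\end{theorem}

Appendix A3 contains the proof. The value of $N$ has not been optimized.

\section{Discrete-Time Fixed-Time Control}

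The discrete-time plant is
\begin{equation}\label{dsys}
x(k+1)=Ax(k)+(B_0+\Delta B)u(k)+f(k,x(k))+w_1(k),\qquad y(k)=x(k-d(k))+w_2(k),
\end{equation}
where $d(k)\in\mathbb I_{[0,D_M]}$ is an arbitrary unknown sequence, $D_M$ is known, $|\Delta B|\le\varepsilon$ and $|f(k,x)|\le f_0|x|$. Let $(A,B_0)$ be controllable, and put $T=2D_M+n$ and $M=\max_{0\le k\le T}|A^k|$.

Let $p(0)=0$ and $p(k+1)=Ap(k)+B_0\mu(k)$, with $\mu(k)=0$ for $k<D_M$. Since $B_0\ne0$, the next $D_M$ inputs can be chosen one at a time so that $p(D_M),\dots,p(2D_M)$ have pairwise distances at least $4M$. By controllability, the last $n$ inputs can be chosen so that $p(T)=0$. There are also matrices $K(k)$, zero for $k<2D_M$, with $\sum_{k<T}A^{T-1-k}B_0K(k)=I_n$. Set $\mu(T)=0$ and $K(T)=0$. With $y_j=y(lT+jD_M)$ for $j=1,2$ and $r=|y_1|$, apply
\begin{equation}\label{du}
u(lT+k)=r\mu(k)-K(k)E,\qquad E=A^{T-\hat s}\big(y_2-rp(\hat s)\big),\qquad k\in\mathbb I_{[0,T-1]},
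\end{equation}
where $\hat s$ is the smallest minimizer of $|y_2-rp(s)|$ over $s\in\mathbb I_{[D_M,2D_M]}$.

\begin{theorem}\label{th5}
Let $(A,B_0)$ be controllable and define the constants (\ref{const}) with $c_0=8M^2$. If $\rho<1$, the closed loop (\ref{dsys}), (\ref{du}) satisfies (\ref{iss}) at integer times. If $\varepsilon=f_0=0$, it satisfies (\ref{ftiss}). In particular, without perturbations $x(k)=0$ for $k\ge2D_M+n$.
\end{theorem}

Appendix A4 contains the proof. For comparison, the design in \cite[Section~III]{ZFW} needs a constant delay and $(A-I_n)^q=0$, apart from the single integrator, and settles in $3q\max\{D_M,n\}$ steps.

\section{Examples}

The figures below follow from the theorems; no simulation is involved.

\subsection{Example 1: Triple Integrator}
For the triple integrator with $\tau_M=5$, \cite[Example~3]{ZFW} guarantees the settling time $45$ under a constant delay. Controller (\ref{u}), (\ref{clock}) with $c=[0,0,1]^\tr$ achieves any time above $T_*=10$ under every fast-varying delay, whereas $T_{\rm lin}=15$. By Theorem~\ref{th4}, fixed-time stabilization remains possible if only $(x_1,x_2)$ is measured, and is impossible if only $x_1$ is measured.

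\subsection{Example 2: Linearized Pendulum}
Let the full state be measured. For the upright position, $\ddot z=\omega^2z+u$, we have $T_*=2\tau_M$. For the hanging position, $\ddot z=-\omega^2z+u$, we have $T_*>2\tau_M$ as soon as $\tau_M$ exceeds the period of oscillation. In both cases $T_{\rm lin}=\infty$.

\subsection{Example 3: A Scalar Plant}
The plant $\dot x_1=x_1+u$ has $T_*=\infty$ for every $\tau_M>0$. Append the integrator $\dot x_2=u$ and send $x_2$ through the same delayed channel. The enlarged plant is controllable with singular $A$, so (\ref{clock}) applies and $T_*=2\tau_M$.

\section{Conclusion}

Under an unknown fast-varying measurement delay with a known bound, a controllable continuous-time plant with full-state measurement can be stabilized in fixed time unless it is scalar with $A\ne0$. Nilpotency of $A$ is exactly the condition for doing so by linear feedback. We have not determined $T_*$ for planar plants with nonreal eigenvalues. Output measurements with nonreal spectrum and fast-varying input delays are also left open.

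\section*{Appendix}

\subsection*{A1: The Proof of Theorem \ref{th2}}

On each cycle the input is bounded and determined by earlier samples, and $f$ grows at most linearly. So solutions exist for all $t\ge0$ and are unique. Shift one cycle to $[0,T]$ and write
\[
\xi=x(0),\quad \lambda=\Delta Bu+f+w_1,\quad
z(t)=\int_0^t\e^{A(t-s)}\lambda(s)\dd s,\quad
\chi=MT|\lambda|_{[0,T]}+|w_2|_{[0,T]} .
\]
For $t\le Nh$ we have $x(t)=\e^{At}\xi+rp(t)+z(t)$. Hence, for some $s\in\J$,
\begin{equation}\label{noisy}
y_j=C\big(\e^{As_j}\xi+rp(s_j)\big)+\tilde y_j,\qquad|\tilde y_j|\le\chi .
\end{equation}
Since $p(s_j)=0$ for $j\le\nu$, the amplitude $r$ differs from $\max_{j\le\nu}|C\e^{As_j}\xi|$ by at most $\chi$. Thus $\|Y-\Y(\xi,s)\|\le(1+P)\chi$, and (\ref{dec}) gives $|E-\xi|\le L(1+P)\chi$, where $E=E(Y)$. Also $x(T)=\e^{AT}(\xi-E)+z(T)$. As $M\ge1$, it follows that
\begin{equation}\label{three}
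r\le M(|\xi|+\chi),\qquad|E|\le c_0(|\xi|+\chi),\qquad|x(T)|\le c_0\chi .
\end{equation}

The first two bounds give $|u|_{[0,T]}\le c_u(|\xi|+\chi)$. Variation of constants then gives $|x|_{[0,T]}\le c_x(|\xi|+\chi)$. Inserting both into the definition of $\chi$ yields
\[
\chi\le\frac{\rho}{2c_0}(|\xi|+\chi)+\bar w_{[0,T]} .
\]
Since $\rho/(2c_0)\le1/2$, we get $\chi\le(\rho/c_0)|\xi|+2\bar w_{[0,T]}$. In the original time variable, for $t\in[lT,(l+1)T]$,
\begin{align}
|x((l+1)T)|&\le\rho|x(lT)|+2c_0\bar w_{[lT,(l+1)T]},\label{e1}\\
|x(t)|&\le2c_x\big(|x(lT)|+\bar w_{[lT,t]}\big).\label{e2}
\end{align}
In (\ref{e2}) we used causality: setting the disturbances to zero after time $t$ does not change $x(t)$. Iterating (\ref{e1}) and applying (\ref{e2}) proves (\ref{iss}). If $\rho=0$, one application of (\ref{e1}) to the preceding cycle proves (\ref{ftiss}). \hfill$\blacksquare$

\subsection*{A2: The Proof of Theorem \ref{th3}}

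The lower bounds on $T_*$ rest on one observation.
\begin{itemize}
\item[(O)] If two solutions with different values of $x(0)$ produce the same $y$ on $[0,t]$, the controller does not settle by $t$.
\end{itemize}
Indeed, the inputs agree on $[0,t]$, so the states at time $t$ differ by $\e^{At}$ times a nonzero vector.

Fix an admissible controller and $\eta\in(0,\tau_M/2)$. Put $b=\tau_M-\eta$ and $H_k=[kb-\eta,kb]$ for $k\ge1$. Take an initial function with $x(-\eta)=0$ and $x(0)=\xi$, points $s_k\in H_k$, and
\[
\tau(t)=t+\eta\ \text{ on }[0,b],\qquad\tau(t)=t-s_k\ \text{ on }(kb,(k+1)b] .
\]
This delay takes values in $[0,\tau_M]$. We have $y=0$ and $u=0$ on $[0,b]$, and $y=y_k:=Cx(s_k)$ on $(kb,(k+1)b]$. By causality, $y_1,\dots,y_{k-1}$ determine $u$ on $[0,kb]$. So a closed-loop solution is defined step by step. We call it a \emph{run}.

\emph{Step 1: $T_*\ge\tau_M$, and $T_*\ge2\tau_M$ if $A\ne0$.} All runs have the same output on $[0,b]$. If $A\ne0$, choose $z\in\R^n$ and $s_1,s_1'\in H_1$ with $\e^{-As_1}z\ne\e^{-As_1'}z$. The runs from these two states, sampled at $s_1$ and $s_1'$ respectively, have the same output on $[0,2b]$. Apply (O) and let $\eta\to0$. With Theorem~\ref{th1}, this proves item~1 and the first part of item~4.

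\emph{Step 2: $T_*=\infty$ if $\operatorname{rank}C=1$ and $CA\ne0$.} We may regard $C$ as a row. Take $\eta$ so small that $C(\e^{A\eta}-I_n)\ne0$. We construct nonempty open sets $U_k\subset\R^n$ such that all $\xi\in U_k$ have runs with common values $y_1,\dots,y_{k-1}$. Start with $U_1=\R^n$.

Given $U_k$, these runs satisfy $x(t)=\e^{At}\xi+g(t)$ on $[0,kb]$, where $g$ is continuous and independent of $\xi$. The difference $Cx(kb)-Cx(kb-\eta)$ is a nonconstant affine function of $\xi$, so it is nonzero at some $\xi_*\in U_k$. Choose $y_k$ strictly between the values $Cx(kb)$ and $Cx(kb-\eta)$ for $\xi_*$. It remains between them for all $\xi$ in an open neighborhood $U_{k+1}\subset U_k$ of $\xi_*$. For each such $\xi$, the intermediate value theorem supplies $s_k\in H_k$ with $Cx(s_k)=y_k$. This completes the induction. By (O), the controller does not settle by $kb$ for any $k$. Item~2 follows.

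\emph{Step 3: eigenvalues $\pm\mathrm i\omega$.} Choose coordinates in which $\R^2=\mathbb C$ and $A$ is multiplication by $\mathrm i\omega$. Put $\ell=2\pi/\omega$. By Step~1 we may assume $\ell<\tau_M$, and we take $\eta$ so small that $\ell<b$. Let $t_2=2b-\ell$. We keep the initial functions and the delay on $[0,b]$, and change the delay afterwards.

For every $\xi$ with $|\xi|=1$ there is $\sigma\in[b-\ell,b]$ with $x(\sigma)=\e^{\mathrm i\omega\sigma}\xi=1$. Take $\tau(t)=t-\sigma$ on $(b,t_2]$. All these solutions have the same output on $[0,t_2]$. On this interval $x(t)=\e^{\mathrm i\omega t}\xi+g(t)$, with a common continuous $g$. Choose $s\in[t_2-\eta,t_2)$ with $\e^{\mathrm i\omega s}\ne\e^{\mathrm i\omega t_2}$ and $|g(s)-g(t_2)|<2$. The unit circles centered at $g(s)$ and $g(t_2)$ share at least two points. So
\[
\e^{\mathrm i\omega s}\xi+g(s)=\e^{\mathrm i\omega t_2}\xi'+g(t_2)
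\]
has at least two solutions with $|\xi|=|\xi'|=1$, and at most one of them has $\xi=\xi'$. Take one with $\xi\ne\xi'$. On $(t_2,t_2+b]$, use the delay $t-s$ for $\xi$ and the delay $t-t_2$ for $\xi'$. Continue both solutions afterwards by holding samples over intervals of length $b$. The two outputs agree up to time $3b-\ell$. Applying (O) and letting $\eta\to0$ completes item~4.

\emph{Step 4: linear controllers.} Let the controller be linear. Along every run,
\begin{equation}\label{lin}
x(t)=\e^{At}\xi+G_{k,t}(y_1,\dots,y_k),\qquad 0\le t\le(k+1)b,
\end{equation}
with linear maps $G_{k,t}$ that do not depend on the run. Let $V_k$ be the linear span of the vectors $(\xi,y_1,\dots,y_k)$ over all runs. We claim that
\begin{equation}\label{claim}
(\zeta,0,\dots,0)\in V_k\qquad\text{for all }\zeta\in\operatorname{Im}A^k .
\end{equation}
This is clear for $k=0$. Assume it for $k-1$. By (\ref{lin}), for each $s\in H_k$, appending the sample $x(s)$ is a linear map from $V_{k-1}$ into $V_k$. Hence
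\[
(\zeta,0,\dots,0,\e^{As}\zeta)\in V_k\qquad(\zeta\in\operatorname{Im}A^{k-1},\ s\in H_k).
\]
Differentiating in $s$ gives $(0,\dots,0,\e^{As}A\zeta)\in V_k$. Since $A\zeta\in\operatorname{Im}A^{k-1}$, also $(A\zeta,0,\dots,0,\e^{As}A\zeta)\in V_k$. Subtracting proves (\ref{claim}).

If the controller settles by $t=(k+1)b$, the right side of (\ref{lin}) at this time vanishes on all runs, hence on $V_k$. Then (\ref{claim}) forces $A^k=0$. So $A$ must be nilpotent. Taking $k=q-1$ shows that the controller does not settle by $qb$, and thus $T_{\rm lin}\ge q\tau_M$.

Conversely, let $A^q=0$ and $T>h>\tau_M$. Use (\ref{u}) with $N=1$, $\mu=0$ and $E(Y)=y_1$, which is a one-sample variant of the controller of \cite{ZFW}. With $s_1\in J_1$ depending on the cycle,
\[
x((l+1)T)=\e^{AT}(I_n-\e^{As_1})x(lT)=-\e^{AT}\Psi(s_1)A\,x(lT).
\]
All these matrices commute, so $x(qT)=0$, and the state then stays at zero. This proves item~5.

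\emph{Step 5: the upper bound in item 3.} Let $T>2h>2\tau_M$, $N=2$ and $\nu=1$. We use (\ref{u}), but let the velocity $v=v_2$ depend on $y_1/|y_1|$. This is causal, because the probe starts after time $h$. We show that $v$ can be chosen in a bounded set so that $(y_1,y_2)$ determines $\xi=x(lT)$. Let $E$ return this value, and zero on data that no pair $(\xi,s)$ produces. The first paragraph of the proof of Theorem~\ref{th1} then gives fixed-time stability with settling time $T$.

If $y_1=0$, then $\xi=0$ and no probe is applied. Otherwise scale so that $|y_1|=1$. Suppose that $(\xi,s)$ and $(\xi',s')$ produce the same data, and put $\delta=s_2-s_2'$. Then $\xi=\e^{-As_1}y_1$ and $\xi'=\e^{-As_1'}y_1$, and (\ref{id}) gives
\begin{equation}\label{amb}
\Psi(\delta)v=\xi'-\e^{A\delta}\xi=\big(\e^{-As_1'}-\e^{A(\delta-s_1)}\big)y_1 .
\end{equation}
It suffices to choose $v$ so that (\ref{amb}) forces $\Psi(\delta)=0$, because then $\e^{A\delta}=I_n$ and $\xi'=\xi$.

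Suppose first that $n\ge4$, or that $Ay_1$ lies in a proper $A$-invariant subspace. The set of $v$ with $|\Psi(\delta)v|>2M$ for all $\delta\in Z'$ is open and nonempty. Fix an open ball in it, independent of $y_1$. The right side of (\ref{amb}) has norm at most $2M$, so for $v$ in this ball there is no solution with $\delta\in Z'$. The vectors $v$ that admit a solution with invertible $\Psi(\delta)$ have the form
\[
\Psi(\delta)^{-1}\int_{\delta-s_1}^{-s_1'}\e^{At}Ay_1\,\dd t .
\]
They form a Lebesgue null set. If $n\ge4$, this is because they lie in the smooth image of a subset of $\R^3$. In the other case they lie in the invariant subspace. Choose $v$ in the ball and outside this set.

In the remaining case $n\in\{2,3\}$. By the hypothesis of item~3, $A$ has a real unit eigenvector $a$, say $Aa=\alpha a$, and $Ay_1\notin\R a$. Take $v=\beta a$ with $\beta\in(0,1]$, and put $\theta=s_1-s_1'-\delta\in[-2\tau_M,2\tau_M]$. Then (\ref{amb}) reads
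\begin{equation}\label{amb2}
(\e^{A\theta}-I_n)y_1=\beta\e^{\alpha(s_1-\delta)}\Big(\int_0^\delta\e^{\alpha t}\dd t\Big)a .
\end{equation}
Modulo $\R a$, the left side is analytic in $\theta$ and has nonzero derivative at $0$. It therefore belongs to $\R a$ for only finitely many $\theta\in[-2\tau_M,2\tau_M]$. Choose $\beta$ so small that the right side of (\ref{amb2}), for all $s_1\in J_1$ and $|\delta|\le\tau_M$, is shorter than every nonzero vector among these finitely many values. Then both sides must vanish, so $\delta=0$. With Step~1, this proves item~3. \hfill$\blacksquare$

\subsection*{A3: The Proof of Theorem \ref{th4}}

If $CA=0$, observability gives $\operatorname{rank}C=n$ and hence $A=0$. So $CA\ne0$, and the case $\operatorname{rank}C=1$ follows from Step~2 of Appendix A2.

Let $\operatorname{rank}C\ge2$. By Lemma~\ref{lem} and the first paragraph of the proof of Theorem~\ref{th1}, it suffices to verify (\ref{c1}) and (\ref{c2}). We use a classical consequence of Rolle's theorem: a nonzero solution of a scalar homogeneous linear differential equation of order $k$, with constant coefficients and real characteristic roots, has at most $k-1$ real zeros. It applies with $k=n$ to the components of $C\e^{At}\xi$. It applies with $k=n^2$ to the $2\times2$ minors of $[C\e^{At}\zeta,\,C\e^{At}a]$. Indeed, these are linear functions of $\e^{At}\zeta\otimes\e^{At}a$, whose generator $A\otimes I_n+I_n\otimes A$ has real spectrum.

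If $C\e^{At}\xi$ vanishes at the $n$ distinct points $s_1,\dots,s_n$, it vanishes identically, and $\xi=0$ by observability. Compactness of $\J$ and of the unit sphere gives (\ref{c1}) for some $R$.

Let $a_1,\dots,a_n$ be the standard basis. Split the indices $j>n$ into $n$ blocks of size $n^2+n$, and take $v_j=\kappa a_i$ in block $i$. Some component of $C\e^{At}a_i$ is not identically zero. So block $i$ contains at least $n^2$ windows on which this component has no zero. Call them good. There is $\beta>0$, independent of $\kappa$, such that on each good window of block $i$
\[
|C\e^{As_j'}\Psi(s_j-s_j')a_i|=\Big|\int_{s_j'}^{s_j}C\e^{At}a_i\,\dd t\Big|\ge\beta|s_j-s_j'| .
\]

Suppose that (\ref{c2}) fails with $\Lambda=\kappa$ for every positive integer $\kappa$. By (\ref{id}) there are $\xi,\xi',s,s'$, depending on $\kappa$, with $|\xi|,|\xi'|\le R$, such that $\zeta=\xi-\xi'\neq0$ and $\delta_j=s_j-s_j'$ satisfy
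\begin{equation}\label{fail}
\big|C\e^{As_j'}\big[\zeta+\Psi(\delta_j)(\kappa a_i+A\xi)\big]\big|<|\zeta|/\kappa
\end{equation}
for every $i$ and every $j$ in block $i$. On good windows this gives $(\kappa\beta-M^2|A|R)|\delta_j|\le(M+1)|\zeta|$. Thus, as $\kappa\to\infty$, the numbers $\kappa\delta_j/|\zeta|$ stay bounded and $\delta_j\to0$. Pass to a subsequence along which $\zeta/|\zeta|\to\zeta_*$ and, for all good $j$, $s_j'\to s_j^*$ and $\kappa\delta_j/|\zeta|\to\gamma_j$. Dividing (\ref{fail}) by $|\zeta|$ and using (\ref{psi}), we obtain
\[
C\e^{As_j^*}(\zeta_*+\gamma_ja_i)=0 .
\]
For each $i$, all $2\times2$ minors of $[C\e^{At}\zeta_*,\,C\e^{At}a_i]$ now have $n^2$ distinct zeros, so they vanish identically. Since $|\zeta_*|=1$, there is $t$ with $C\e^{At}\zeta_*\ne0$. Every column of $C\e^{At}$ is a multiple of this vector, which contradicts $\operatorname{rank}C\ge2$. Hence (\ref{c2}) holds for some $\kappa$. \hfill$\blacksquare$

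\subsection*{A4: The Proof of Theorem \ref{th5}}

Shift a cycle to $\mathbb I_{[0,T]}$ and define $\xi,\lambda,z,\chi$ as in Appendix A1, with a sum in place of the integral and with suprema over $\mathbb I_{[0,T-1]}$. As in (\ref{noisy}), there are $0\le s_1\le D_M\le s_2\le2D_M$ such that
\[
y_1=A^{s_1}\xi+\tilde y_1,\qquad y_2=A^{s_2}\xi+rp(s_2)+\tilde y_2,\qquad|\tilde y_j|\le\chi .
\]
Hence $|A^k\xi|\le M(r+\chi)$ for $s_1\le k\le T$, and
\[
|y_2-rp(\hat s)|\le|y_2-rp(s_2)|\le M(r+2\chi).
\]
If $\hat s=s_2$, then $|E-A^T\xi|\le M\chi$, where $A^T$ is the $T$th power of $A$. If $\hat s\ne s_2$, then
$4Mr\le r|p(\hat s)-p(s_2)|\le2M(r+2\chi)$,
so $r\le2\chi$. In that case $|E|\le4M^2\chi$ and $|A^T\xi|\le3M\chi$. Either way, $|E-A^T\xi|\le7M^2\chi$. Since $x(T)=A^T\xi-E+z(T)$, the three bounds (\ref{three}) hold with $c_0=8M^2$. The remainder of Appendix A1 uses only (\ref{three}), variation of constants and causality. It therefore yields (\ref{e1}) and (\ref{e2}), and with them (\ref{iss}) and (\ref{ftiss}). \hfill$\blacksquare$

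\end{document}
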